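# Oracle-optimal Inference from Pairwise Win Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial rankings are often broken into pairwise comparisons, after which only the number of times each item beats each other item is kept. Estimators built on these win counts are known to have the optimal order of error. We ask how much information the counts themselves lose. If all items are equally preferred in the Plackett–Luce model, they lose a quarter of it as the length $k$ of the rankings grows. If the preferences are spread over an interval, we show that they lose a vanishing fraction, even relative to an oracle that sees the hidden utilities. The fraction lost for an item is $\Theta(k^{-\omega})$, where $\omega$ is an explicit harmonic measure. Under the Gaussian Thurstone model it is $2^{-(1+o(1))\log k/\log\log k}$. For $n$ items and $m$ users, we construct an estimator from the win counts that attains the oracle error, including its constant, as soon as $k\to\infty$ and $mk/(n\log n)\to\infty$. In the Plackett–Luce model, a smooth estimator can attain this constant only by giving some wins negative weight.

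## 1 Introduction

Rank aggregation seeks to recover the preferences of a population from rankings that its members give to subsets of items. Much of the methodology is designed for pairwise comparisons. It is therefore common to replace each ranking of $k$ items by the $\binom k2$ comparisons it implies and to pool these over users. What remains is a table of win counts, which no longer records which comparisons came from the same user.

Hajek, Oh and Xu [1] showed that fitting a pairwise model to this table is minimax-optimal up to a logarithmic factor when items are assigned at random. Their benchmark is an oracle that observes the random utilities behind the rankings. Their experiments indicate that maximum likelihood on the unbroken rankings matches the oracle's constant when $k$ is large. The rank-breaking estimator does not match it. This leaves the question of whether the shortfall belongs to the estimator or to the table.

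We first determine when the table retains asymptotically all of the oracle's information. Second, we find the rate at which the loss vanishes in the two standard models. Third, we show that the information can be extracted when the numbers of items and users grow together.

The mechanism is as follows. Given the utility of item $i$, its chance of beating item $j$ is a nonlinear function of that utility, and the function depends on the strength of $j$. Opponents of different strengths thus measure different functions of the same utility. A signed combination of these functions can imitate the oracle's score function. Large coefficients amplify the noise in the opponents' utilities, and this tradeoff sets the rate.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-one vector, $e_i$ for a coordinate vector and $A^\dagger$ for the pseudoinverse. When an item $i$ is understood, $\operatorname{avg}_j$ means $\frac1{n-1}\sum_{j\ne i}$. A bar denotes the average over all $n$ items. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the quantities $F$, $b$ and $\kappa$ introduced below. Logarithms are natural.

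### 1.1 Problem setup

There are $n\ge4$ items with preferences $\theta\in[-b,b]^n$, where $b>0$ is fixed. Each of $m$ independent users receives a uniformly random set $S\subseteq[n]$ of size $k$, where $2\le k\le n$. The user ranks $S$ in decreasing order of the utilities $\theta_i+\varepsilon_i$. The $\varepsilon_i$ are independent of $S$ and i.i.d. with a known CDF $F$. This is the Thurstone model with the random assignment of [1], and $k=n$ gives full rankings. Only differences of preferences are identifiable, so the target is $\theta^\circ=\theta-\bar\theta\mathbf 1$.

We assume throughout that $f=F'$ is positive, has bounded derivatives of all orders, and has finite Fisher information $I_F=\mathbb E[s(\varepsilon)^2]$, where $s=-f'/f$. The Plackett–Luce (PL) model has $F(u)=\exp(-e^{-u})$, and the Gaussian model has standard normal noise. Both have $I_F=1$. Put

$$q=\frac kn,\qquad r=\frac{k-1}{n-1},\qquad d=\frac{mk}{n},\qquad p(t)=\mathbb E F(\varepsilon+t),$$

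and write $p_{ij}=p(\theta_i-\theta_j)$ and $p'_{ij}=p'(\theta_i-\theta_j)$. The oracle sees about $d$ utilities per item, so its squared error is about $n^2/(I_Fmk)$.

**Definition 1 (Win matrix and its information).** For one user, let $V_{ij}$ indicate that $i,j\in S$ and $i$ is ranked above $j$. The win matrix $W$ is the sum of the matrices $V$ over users. Let $Y_{ij}=p_{ji}V_{ij}-p_{ij}V_{ji}$, and let $\Sigma$ be the covariance matrix of $Y=(Y_{ij})_{i<j}$. Let $D$ be the Jacobian of $\vartheta\mapsto\mathbb E_\vartheta Y$ at $\theta$, whose rows are $qrp'_{ij}(e_i-e_j)^\top$. Define

$$J=D^\top\Sigma^{-1}D,\qquad \delta_i=1-\frac{J_{ii}}{qI_F},\qquad R(\theta)=\frac{kI_F}{(n-1)^2}\operatorname{Tr}J^\dagger .$$

The oracle's information about $\theta_i$ is $qI_F$ per user, so $\delta_i$ is the fraction of it that is lost. The number $R(\theta)$ is the normalized asymptotic error of the optimally weighted moment estimator [10] based on $W$. The value $1$ is the oracle level.

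**Definition 2 (Spread preferences).** Cut $[-b,b]$ into $M=\lceil\sqrt k\rceil$ equal intervals. For $\kappa>0$, we call $\theta$ *$\kappa$-spread* if each interval contains at least $\kappa n/M$ of its coordinates.

By a Chernoff bound, preferences drawn independently from a density bounded below on $[-b,b]$ are $\kappa$-spread for some fixed $\kappa$, with probability tending to one as $n\to\infty$. This includes the uniform preferences in the experiments of [1].

**Summary of main results.** Theorem 1 shows that $R(\theta)$ is a local minimax lower bound for every estimator based on $W$, and reduces it to an approximation problem. Theorem 2 shows that $R(\theta)\to1$ for the usual analytic noise laws whenever the limiting distribution of preferences has infinite support. The conclusion can fail for finitely many preference levels and for smooth non-analytic noise. Theorems 3 and 4 give the rates for the PL and Gaussian models. Theorem 5 gives an estimator with a matching finite-sample bound, and Proposition 1 explains why the usual estimators fall short.

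### 1.2 Related Work

Moment estimators based on rank breaking were developed in [2]. Finite-sample bounds were given in [1] and extended to more general partial orders by Khetan and Oh [3]. Zhao and Xia [4] study weighted pairwise likelihoods. Han and Xu [5] obtain the asymptotic variances of the full and pairwise likelihood estimators on general hypergraphs with bounded $k$. These works analyze particular estimators. Goswami [6] compares the information in a PL ranking with that of *independent* pairwise comparisons, which is a different experiment from the one considered here. We know of no earlier result showing that the win matrix attains the oracle constant, or giving the rate at which it does so.

Two lines of work on regression are close in spirit. Bickel and Ritov [7] study the efficiency of the complete rank vector in transformation models. Vermeulen et al. [8] use a Hoeffding decomposition to find the efficient estimator of a finite-dimensional parameter in a model specified by pairwise probabilities. Our reduction uses the same decomposition. The efficiency $3/4$ at equal preferences is the classical efficiency of Wilcoxon scores relative to Savage scores [9].

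Under the PL model, our approximation problem becomes one of analytic continuation from noisy values. Power laws for such problems are well established. We borrow the truncated Chebyshev expansion from Demanet and Townsend [11], and the Hilbert space formulation is close to that of Grabovsky and Hovsepyan [12]. We prove the version we need, which has irregular sample points and no logarithmic losses. The product in Theorem 2(b) is an instance of the distance formula behind the Müntz–Szász theorem [13].

## 2 Main results

We begin with the information in the win matrix and then turn to estimation.

### 2.1 Lower bound for the win matrix

Let $\mathcal H$ be the space of mean-zero functions in $L^2(F)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Set $g_t=F(\cdot+t)-p(t)$ and $g_{ij}=g_{\theta_i-\theta_j}$. For $\lambda>0$, define

$$\rho_i(\lambda)=\min_{(c_j)_{j\ne i}}\Big\{\big\|s-\operatorname{avg}_j c_jg_{ij}\big\|^2+\lambda\operatorname{avg}_j c_j^2\Big\}.\tag{1}$$

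**Theorem 1.**

*(a) Fix $n$, $k$ and $\theta$. Every sequence of estimators $\widehat\theta$ that depend only on $W$ and on the number of users assigned to each set satisfies*

$$\lim_{L\to\infty}\liminf_{m\to\infty}\sup_{\|\vartheta-\theta\|_2\le L/\sqrt m}\frac{I_Fmk}{(n-1)^2}\,\mathbb E_\vartheta\|\widehat\theta-\vartheta^\circ\|_2^2\ \ge\ R(\theta).$$

*(b) For all $n$, $k$, $\theta$ and $i$,*

$$c\,\rho_i(1/k)\le I_F\delta_i\le\rho_i(1/k),\qquad 1+\bar\delta\le R(\theta)\le1+C\bar\delta .$$

Part (a) concerns the regime in which every pair is compared many times. We do not claim it for sparse data, where $W$ may reveal the individual rankings.

### 2.2 When rank breaking is lossless

**Theorem 2.** *Consider a sequence of problems with $k\to\infty$.*

*(a) Suppose that $F$ extends to a bounded holomorphic function on a strip around the real axis, and that its characteristic function is nonzero on a dense set. If the empirical distribution of $\theta_1,\dots,\theta_n$ converges weakly to a law $\nu$ with infinite support, then $\max_i\delta_i\to0$ and $R(\theta)\to1$.*

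*(b) Under the PL model, suppose that the preferences take fixed distinct values $x_1,\dots,x_L$, with limiting proportions $\pi_1,\dots,\pi_L>0$. Then*

$$R(\theta)\to\sum_{a=1}^L\frac{\pi_a}{1-\prod_{a'=1}^L p(x_{a'}-x_a)^2}>1 .$$

*(c) If $f(u)$ is proportional to $ue^{-u}$ for $u\ge1$, then $R(\theta)\ge1+c$ for all $n$, $k$ and $\theta$.*

Part (a) covers Gumbel, Gaussian, logistic and Cauchy noise. The rankings are at least as informative as $W$ and at most as informative as the utilities, so under (a) all three have the same limiting normalized error. In part (b), a single level gives $4/3$. Each additional level multiplies the fraction lost for an item by the squared probability that the item loses to that level.

### 2.3 Rate under the PL model

For an item with preference $x$, let

$$E_x=[\,p(-b-x),\ p(b-x)\,]\subset(0,1)$$

be the range of its possible probabilities of losing a comparison. Let $\omega(x)$ be the probability that planar Brownian motion started at $0$ hits $E_x$ before leaving the unit disc. With $A=1+2e^{-b-x}$ and $B=1+2e^{b-x}$, this harmonic measure is

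$$\omega(x)=\frac{\Lambda(1)}{\Lambda(A)},\qquad \Lambda(u)=\int_0^u\frac{dw}{\sqrt{(A^2-w^2)(B^2-w^2)}}.\tag{2}$$

**Theorem 3.** *Under the PL model, $\rho_i(\lambda)\ge c\lambda^{\omega(\theta_i)}$ for all $\theta\in[-b,b]^n$ and $0<\lambda\le1$. If $\theta$ is $\kappa$-spread, then also $\rho_i(\lambda)\le C\lambda^{\omega(\theta_i)}$ for $1/k\le\lambda\le1$. Hence, for $\kappa$-spread preferences,*

$$\delta_i=\Theta\big(k^{-\omega(\theta_i)}\big),\qquad R(\theta)-1=\Theta\Big(\frac1n\sum_{i=1}^nk^{-\omega(\theta_i)}\Big)=k^{-\omega(-b)+o(1)} .$$

The function $\omega$ is nondecreasing, so the least preferred items have the slowest rate. For the value $b=2$ used in [1], formula (2) gives $\omega(-2)\approx0.216$, $\omega(0)\approx0.576$ and $\omega(2)\approx0.825$. As $b\to\infty$, the overall exponent $\omega(-b)$ tends to $\frac2\pi\arcsin\frac13$.

**Comparison to previous work.** The Hessian formula in [1] implies that the normalized Cramér–Rao bound for the unbroken rankings is $1+O(\log k/k)$; see the end of Section 3.3. The power law in Theorem 3 is therefore the cost of breaking and pooling. The cost of passing from utilities to rankings is of smaller order.

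### 2.4 Rate under the Gaussian model

**Theorem 4.** *Under the Gaussian model, uniformly over $n\ge k$, $\kappa$-spread $\theta$ and items $i$, both $\delta_i$ and $R(\theta)-1$ equal*

$$2^{-(1+o(1))\log k/\log\log k}\qquad(k\to\infty).$$

The loss now vanishes more slowly than any power of $k$. The leading term of its logarithm depends on neither the item nor $b$.

### 2.5 An estimator attaining the oracle bound

Let $\Theta_a=\{\vartheta\in[-a,a]^n:\mathbf 1^\top\vartheta=0\}$, and set

$$\tau=\sqrt{\frac{n\log(mk)}{mk}},\qquad \lambda=\max\{1/k,\ \tau^{1/3}\}.$$

**Definition 3 (Signed breaking estimator).** First find the pilot estimate $\tilde\theta\in\Theta_{2b+1}$ that solves

$$\operatorname{avg}_j\big(2p(\tilde\theta_i-\tilde\theta_j)-1\big)=\frac1{d(k-1)}\sum_{j\ne i}(W_{ij}-W_{ji}),\qquad i\in[n].\tag{3}$$

If there is no solution, output $0$. Otherwise, let $\tilde p_{ij}=p(\tilde\theta_i-\tilde\theta_j)$, and let $(\tilde c_{ij})_{j\ne i}$ minimize (1) with $\tilde\theta$ in place of $\theta$. Put

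$$\check\theta_i=\tilde\theta_i+\frac1{I_Fd(k-1)}\sum_{j\ne i}\tilde c_{ij}\big(\tilde p_{ji}W_{ij}-\tilde p_{ij}W_{ji}\big).\tag{4}$$

The estimator $\widehat\theta_{\sf SB}$ is the Euclidean projection of $\check\theta$ onto $\Theta_{2b}$.

Equation (3) is the first-order condition of a strictly convex problem on $\mathbf 1^\perp$, so it has at most one solution. The weights require one ridge regression per item.

**Theorem 5.** *There is a constant $c>0$ such that, if $\tau\le c$, then for every $\theta\in[-b,b]^n$,*

$$\mathbb E\|\widehat\theta_{\sf SB}-\theta^\circ\|_2^2\le\frac{n^2}{I_Fmk}\big(1+C\bar\rho(\lambda)\big).$$

Once $\tau\le k^{-3}$, the excess $C\bar\rho(\lambda)$ is within a constant factor of the excess $R(\theta)-1$ in Theorem 1. The leading constant is attained with far fewer users.

**Corollary 1.** *Under the hypotheses of Theorem 2(a), if $mk/(n\log n)\to\infty$, then*

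$$\mathbb E\|\widehat\theta_{\sf SB}-\theta^\circ\|_2^2\le(1+o(1))\frac{n^2}{I_Fmk}.$$

*The same bound holds for the Bayes risk when the $\theta_i$ are i.i.d. from a fixed $C^1$ density on $[-b,b]$ that vanishes at $\pm b$ and has finite Fisher information. Under such a prior, every estimator has Bayes risk at least $(1-o(1))n^2/(I_Fmk)$, even if it observes the utilities.*

Some of the weights in (4) can be negative. To see why this is needed, call $\widehat\theta=\Phi(W/m)$ *smooth* at $\theta$ if $\Phi$ is differentiable at $\mathbb E_\theta V$ and $\Phi(\mathbb E_\vartheta V)=\vartheta^\circ$ for $\vartheta$ near $\theta$. Call it *monotone* if, in addition, $\partial_{ij}\Phi_i\ge\partial_{ji}\Phi_i$ at that point for all $i\ne j$. Here $\partial_{ij}$ is the derivative in entry $(i,j)$. Monotonicity says that, to first order, turning a loss of an item into a win does not lower its estimate.

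**Proposition 1.** *Under the PL model, let $\Xi$ be the limiting covariance of $\sqrt m(\widehat\theta-\theta^\circ)$ for a smooth monotone estimator. For all $n$, $k$ and $\theta$,*

$$\frac{k}{(n-1)^2}\operatorname{Tr}\Xi\ge1+(1+e^{2b})^{-2}.$$

*The maximizer over $\mathbf 1^\perp$ of the pairwise log likelihood, with any fixed positive weights on unordered pairs, is smooth and monotone.*

**Comparison to previous work.** For the PL model, [1, Theorem 4] bounds the squared error of full breaking by $16(1+e^{2b})^4n^2\log n/(mk)$ with high probability. From the same win matrix, Corollary 1 obtains mean squared error $(1+o(1))n^2/(mk)$, whose leading constant does not involve $b$. Proposition 1 shows that neither a sharper analysis of that estimator nor a positive reweighting of its pairs can give this constant.

## 3 Proofs

Integration by parts gives

$$\langle g_t,s\rangle=p'(t)=\int f(u)f(u+t)\,du,\tag{5}$$

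which is positive, even and continuous in $t$.

For one user, let $\xi_i$ indicate $i\in S$, and let $s_i=\xi_is(\varepsilon_i)$ be the oracle's score. The $s_i$ are orthogonal to each other and to all functions of $S$, and $\mathbb Es_i^2=qI_F$. We have $Y_{ij}=V_{ij}-p_{ij}\xi_i\xi_j=-Y_{ji}$, and the Hoeffding decomposition reads

$$Y_{ij}=\xi_i\xi_j\big[g_{ij}(\varepsilon_i)-g_{ji}(\varepsilon_j)+Z_{ij}\big].\tag{6}$$

Here $Z_{ij}$ is a function of $(\varepsilon_i,\varepsilon_j)$ with mean zero given either argument. Its variance is continuous in $\theta_i-\theta_j$. It is positive, because the indicator of $\{u+t>u'\}$ is not almost everywhere a sum of a function of $u$ and a function of $u'$. Hence $\mathbb EZ_{ij}^2\ge v$ for some $v=v(F,b)\in(0,1)$. In particular, $\Sigma$ is invertible.

By (5) and (6),

$$\mathbb E[V_{ij}s_l]=\mathbb E[Y_{ij}s_l]=qrp'_{ij}(e_i-e_j)_l=\frac{\partial}{\partial\theta_l}\mathbb E_\theta V_{ij}.\tag{7}$$

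Let $\Pi$ be the $L^2$ projection onto the span of the $Y_{ij}$. Then (7) gives

$$J_{il}=\mathbb E[(\Pi s_i)(\Pi s_l)],\qquad qI_F\delta_i=\mathbb E(s_i-\Pi s_i)^2.\tag{8}$$

Finally, define the operator $\mathcal C_ih=\operatorname{avg}_j\langle h,g_{ij}\rangle g_{ij}$ on $\mathcal H$. The normal equations of (1) show that its minimizer satisfies

$$c_{ij}=\langle g_{ij},(\mathcal C_i+\lambda)^{-1}s\rangle,\qquad \operatorname{avg}_jc_{ij}p'_{ij}=I_F-\rho_i(\lambda),\tag{9}$$

and that its value is

$$\rho_i(\lambda)=\lambda\langle s,(\mathcal C_i+\lambda)^{-1}s\rangle=\sup_{h\ne0}\frac{\langle h,s\rangle^2}{\|h\|^2+\lambda^{-1}\operatorname{avg}_j\langle h,g_{ij}\rangle^2}.\tag{10}$$

Since $\|\mathcal C_i\|\le1$, we have $I_F\lambda/2\le\rho_i(\lambda)\le I_F$ for $\lambda\le1$.

### 3.1 Proof of Theorem 1

We start with two auxiliary bounds.

**Lemma 1.** *Let $x\in\mathbb R^n$. If $h_{ij}$ is a function of $(\varepsilon_i,\varepsilon_j)$ with $|h_{ij}|\le|x_i|+|x_j|$, then*

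$$\operatorname{Var}\Big(\sum_{i<j}\xi_i\xi_jh_{ij}\Big)\le Cqk^2\|x\|_2^2 .$$

*Proof.* Put $y_{ij}=|x_i|+|x_j|$, so that $\sum_{i,j}y_{ij}^2\le4n\|x\|_2^2$. The probability that $l$ given items all lie in $S$ is between $q^l\big(1-\binom l2/k\big)$ and $q^l$.

The absolute covariance of two summands is therefore at most the product of their $y$'s times $q^2$, $2q^3$ or $Cq^4/k$, according as the pairs coincide, share one item or are disjoint. By Cauchy–Schwarz, the total is at most $C(q^2n+q^3n^2+q^4n^3/k)\|x\|_2^2$. ∎

**Lemma 2.** *The eigenvalues of $J/(qI_F)$ satisfy $\mu_1=0$, with eigenvector $\mathbf 1$, and $c\le\mu_2\le\dots\le\mu_n\le1$.*

*Proof.* We have $D\mathbf 1=0$, and the upper bound follows from (8). For $x\perp\mathbf 1$, take $T=\sum_{i<j}(x_i-x_j)Y_{ij}$. By (7),

$$\mathbb E\Big[T\sum_ix_is_i\Big]=qr\sum_{i<j}p'_{ij}(x_i-x_j)^2\ge cqk\|x\|_2^2 .$$

By (8) and Cauchy–Schwarz, the square of the left side is at most $x^\top Jx\cdot\mathbb ET^2$. Lemma 1 now gives $x^\top Jx\ge cq\|x\|_2^2$. ∎

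*Proof of part (a).* Let $X$ consist of $V$ and the indicators of the possible values of $S$. The estimator sees the sum $X^{(m)}$ of $m$ independent copies of $X$. Let $P_\vartheta$ denote the law of $X$. For $\beta\perp\mathbf 1$, define

$$dQ_\beta\propto\exp\Big(\sum_i\beta_i\Pi s_i\Big)\,dP_\theta .$$

This is an exponential family on a finite set. Its Fisher information at $0$ is $J$, which is nonsingular on $\mathbf 1^\perp$.

Each coordinate of $X$ is a function of $S$ plus a linear combination of the $Y_{ij}$. Thus $\mathbb E[X\,\Pi s_i]=\mathbb E[Xs_i]=\partial_{\theta_i}\mathbb E_\theta X$. For fixed $h\perp\mathbf 1$, the means of $X$ under $P_{\theta+h/\sqrt m}$ and $Q_{h/\sqrt m}$ therefore differ by $o(m^{-1/2})$. It follows that $(X^{(m)}-m\mathbb E_\theta X)/\sqrt m$ has the same Gaussian limit under both laws.

We claim that the two laws of $X^{(m)}$ are also $o(1)$ apart in total variation. Identify the affine lattice generated by the support of $X$ with $\mathbb Z^a$. Every support point has probability bounded below for large $m$. Hence the characteristic function of one summand has modulus at most $e^{-c'\|t\|^2}$ on $[-\pi,\pi]^a$, with $c'>0$ independent of $m$. Fourier inversion and dominated convergence, after rescaling $t$ by $\sqrt m$, show that the two mass functions differ uniformly by $o(m^{-a/2})$. By Chebyshev's inequality, both laws put all but an arbitrarily small mass on $O(m^{a/2})$ lattice points. This proves the claim.

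The local asymptotic minimax theorem [14, Theorem 8.11], applied to the family $Q_\beta$ and the bounded loss $\ell(x)=\min\{\|x\|_2^2,K\}$, gives

$$\sup_{H}\liminf_{m\to\infty}\max_{h\in H}\mathbb E_{Q_{h/\sqrt m}}\ell\big(\sqrt m(\widehat\theta-\theta^\circ)-h\big)\ge\int\ell\,dN(0,J^\dagger),$$

where $H$ ranges over finite subsets of $\mathbf 1^\perp$. By the claim, we may replace $Q_{h/\sqrt m}$ by $P_{\theta+h/\sqrt m}$. Now let $K\to\infty$. ∎

*Proof of part (b).* Fix $i$ and coefficients $c_j$, and let $T=\frac1{k-1}\sum_{j\ne i}c_jY_{ij}$. Condition on $i\in S$ and on $\varepsilon_i$. The conditional mean of $T$ is $\operatorname{avg}_jc_jg_{ij}(\varepsilon_i)$. With $r'=(k-2)/(n-2)\le r$, the conditional variance of $(k-1)T$ equals

$$\sum_jc_j^2\,\mathbb E[Y_{ij}^2\mid i\in S,\varepsilon_i]-rr'\sum_jc_j^2g_{ij}(\varepsilon_i)^2-r(r-r')\Big(\sum_jc_jg_{ij}(\varepsilon_i)\Big)^2 .$$

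Drop the last two terms and use $\mathbb E[Y_{ij}^2\mid i\in S]\le r/4$. Since $4(k-1)\ge k$,

$$\mathbb E\Big(s_i-\frac1{k-1}\sum_{j\ne i}c_jY_{ij}\Big)^2\le q\Big[\|s-\operatorname{avg}_jc_jg_{ij}\|^2+\frac1k\operatorname{avg}_jc_j^2\Big].\tag{11}$$

Together with (8), this gives $I_F\delta_i\le\rho_i(1/k)$.

Conversely, let $T=\sum_{j<l}a_{jl}Y_{jl}$ with $a$ antisymmetric, put $c_j=(k-1)a_{ij}$, and let $t\in\mathbb R$. Given a set $S$ containing $i$, the Hoeffding components of $ts_i-T$ are orthogonal. Keep only the component depending on $\varepsilon_i$ alone and the components $Z_{ij}$:

$$\mathbb E[(ts_i-T)^2\mid S]\ge\Big\|ts-\sum_{j\in S\setminus\{i\}}a_{ij}g_{ij}\Big\|^2+v\sum_{j\in S\setminus\{i\}}a_{ij}^2 .$$

Averaging over $S$ and applying Jensen's inequality,

$$\mathbb E(ts_i-T)^2\ge q\Big[\|ts-\operatorname{avg}_jc_jg_{ij}\|^2+\frac v{k-1}\operatorname{avg}_jc_j^2\Big].\tag{12}$$

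Taking $t=1$ gives $I_F\delta_i\ge v\rho_i(1/k)$.

Finally, $R(\theta)=\frac n{(n-1)^2}\sum_{l\ge2}\mu_l^{-1}$ and $\sum_{l\ge2}\mu_l=n(1-\bar\delta)$. In particular, $\bar\delta\ge1/n$. Jensen's inequality gives $R(\theta)\ge(1-\bar\delta)^{-1}\ge1+\bar\delta$. By Lemma 2, $\mu_l^{-1}\le1+C(1-\mu_l)$ for $l\ge2$. Summing gives $R(\theta)\le\frac n{n-1}+C\bar\delta$, and $\frac1{n-1}\le2\bar\delta$. ∎

### 3.2 Proof of Theorem 2

**Lemma 3.** *Under the hypotheses of Theorem 2(a), $\max_i\rho_i(\lambda)\to0$ along any sequence $\lambda\to0$.*

*Proof.* Fix $x\in[-b,b]$. We first show that the functions $\int\phi(y)g_{x-y}\,\nu(dy)$, with $\phi$ continuous, are dense in $\mathcal H$. Suppose $h$ is orthogonal to all of them, and put

$$H(y)=\langle h,g_{x-y}\rangle=\int h(u)f(u)F(u+x-y)\,du .$$

Taking $\phi=H$ shows that $H$ vanishes on the support of $\nu$, which has an accumulation point. Since $hf\in L^1(\mathbb R)$, the function $H$ is holomorphic on a strip, so $H\equiv0$. Differentiating gives $\int h(u)f(u)f(u+t)\,du=0$ for all $t$. The Fourier transform of $hf$ therefore vanishes on a dense set. It is continuous, so $h=0$.

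Suppose the lemma fails. Then, along a subsequence, there are items $i$ with $\theta_i\to x$ and $\rho_i(\lambda)\ge a>0$. Choose a continuous $\phi$ with $\|s-\int\phi(y)g_{x-y}\,\nu(dy)\|^2<a$, and take $c_j=\phi(\theta_j)$ in (1). The map $t\mapsto g_t$ is Lipschitz into $\mathcal H$, so $\operatorname{avg}_jc_jg_{ij}$ converges in norm to the integral. The penalty tends to zero, which is a contradiction. ∎

The next lemma describes the PL model in terms of the Hardy space $H^2$ of the unit disc. We use real power series $H(z)=\sum_{l\ge0}h_lz^l$, with $\|H\|^2=\sum_lh_l^2$.

**Lemma 4.** *Under the PL model, there is an isometry $h\mapsto H$ from $\mathcal H$ onto $H^2$ such that, with $z_j=p_{ji}$,*

$$\langle h,s\rangle=H(0),\qquad \langle h,g_{ij}\rangle=p'_{ij}H(z_j).$$

*Moreover, $\langle g_{ij},g_{il}\rangle=p'_{ij}p'_{il}/(1-z_jz_l)$.*

*Proof.* The variable $X=e^{-\varepsilon}$ is standard exponential. The Laguerre polynomials $L_l(X)$, $l\ge1$, thus form an orthonormal basis of $\mathcal H$, and $s=1-X=L_1(X)$. By their generating function,

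$$F(\varepsilon+\theta_i-\theta_j)=\exp\Big(-\frac{z_jX}{1-z_j}\Big)=(1-z_j)\sum_{l\ge0}z_j^lL_l(X).$$

Since $p'_{ij}=z_j(1-z_j)$, we get $g_{ij}=p'_{ij}\sum_{l\ge0}z_j^lL_{l+1}(X)$. Map $L_{l+1}(X)$ to $z^l$. ∎

*Proof of Theorem 2.* Part (a) follows from Lemma 3 and Theorem 1(b).

For part (b), let $\theta_i=x_a$. By (12), $\delta_i$ is at least the squared distance from $s$ to the span of the $L$ functions $g_{x_a-x_{a'}}$. By (11), with bounded coefficients that are constant on each level, it exceeds this squared distance by at most $o(1)$.

By Lemma 4, the distance is the largest value of $|H(0)|$ among unit vectors $H$ that vanish at the $L$ points $p(x_{a'}-x_a)$. Such an $H$ is the Blaschke product with these zeros times a unit vector of $H^2$. The distance is therefore $\prod_{a'}p(x_{a'}-x_a)$.

Let level $a$ contain $n_a$ items. By symmetry, $J/q$ acts as a scalar $\alpha_a$ on the zero-sum vectors supported on that level. The corresponding diagonal block is $\alpha_aI+\beta_a\mathbf 1\mathbf 1^\top$. Its eigenvalues lie in $[0,1]$, so $|\beta_a|\le1/n_a$ and $\alpha_a=1-\delta_i+o(1)$. The remaining $L-1$ nonzero eigenvalues of $J/q$ are bounded below by Lemma 2, so they contribute $O(L/n)$ to $R(\theta)$. The formula follows.

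For part (c), restrict to $u\ge1+2b$. There every $g_{ij}$ lies in the span of $1$, $e^{-u}$ and $ue^{-u}$, whereas $s(u)=1-1/u$ does not. Hence $\rho_i(\lambda)\ge c$ for all $\lambda$, and Theorem 1(b) applies. ∎

### 3.3 Proof of Theorem 3

We first show that spread preferences control polynomials of logarithmic degree.

**Lemma 5.** *Let $\theta$ be $\kappa$-spread, and let $\chi:[-b,b]\to[-1,1]$ be a $C^1$ bijection with $|\chi'|\le L$. If $k\ge k_0(b,\kappa,L)$, then every real polynomial $P$ of degree at most $L\log k$ satisfies*

$$\int_{-1}^1P^2\le CL\operatorname{avg}_jP(\chi(\theta_j))^2 .$$

*Proof.* Let $N$ be the degree. The Legendre expansion gives $\|P\|_\infty^2\le(N+1)^2\int P^2$ on $[-1,1]$, and Markov's inequality gives $\|P'\|_\infty\le N^2\|P\|_\infty$. Hence $P^2\circ\chi$ varies by at most $CL(N+1)^4M^{-1}\int P^2$ on each interval of Definition 2.

Let $U$ be the average of its $M$ minima over these intervals. Then

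$$\int_{-1}^1P^2\le L\int_{-b}^bP^2\circ\chi\le2bLU+\frac{CL^2(N+1)^4}{M}\int_{-1}^1P^2 .$$

For large $k$, the last coefficient is at most $1/2$, and each interval contains at least $\kappa n/(2M)$ of the $\theta_j$ with $j\ne i$. The latter fact gives $\operatorname{avg}_jP(\chi(\theta_j))^2\ge\kappa U/2$. ∎

*Proof of Theorem 3.* Fix $i$, and write $x=\theta_i$, $E=E_x$ and $\omega=\omega(x)$. The points $z_j=p_{ji}$ lie in $E$, and $c\le p'_{ij}\le1$. By (10) and Lemma 4, $\rho_i(\lambda)$ is within constant factors of

$$\sup_{0\ne H\in H^2}\frac{H(0)^2}{\|H\|^2+\lambda^{-1}\operatorname{avg}_jH(z_j)^2}.\tag{13}$$

*A conformal map.* The map $u=(1+z)/(1-z)$ sends the disc onto the right half-plane, $E$ onto $[A,B]$, and $0$ to $1$. By the Schwarz–Christoffel formula, $\Lambda$ maps the first quadrant onto a rectangle $(0,K)\times(0,K')$. It sends $0,A,B,\infty$ to $0,K,K+\mathrm iK',\mathrm iK'$.

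Put $\gamma=\pi K/K'$. Then $\cosh(\gamma(1-\Lambda(u)/K))$ maps the quadrant onto the lower half of the ellipse

$$\mathcal E=\{\cosh w:|\operatorname{Re}w|<\gamma\},$$

and it maps the positive real axis onto the major axis. By reflection, we obtain a conformal map $\psi$ from the disc onto $\mathcal E$ that is real on $(-1,1)$ and satisfies $\psi(E)=[-1,1]$.

Writing $\psi(z)=\cosh w$, the function $1-|\operatorname{Re}w|/\gamma$ is harmonic off $E$. It equals $1$ on $E$ and tends to $0$ at the unit circle. This proves (2) and gives

$$\psi(0)=\cosh(\gamma(1-\omega)).$$

By continuity in $x\in[-b,b]$, the quantities $\gamma$, $\omega$ and $1-\omega$ all lie in $[c,C]$. The sets $E_x$ lie in a fixed compact subset of the disc. Cauchy's estimate therefore shows that $\chi(y)=\psi(p(y-x))$ has $|\chi'|\le C$ on $[-b,b]$.

Let $N=\lceil\log(1/\lambda)/(2\gamma)\rceil$, so that $e^{-2\gamma N}=\Theta(\lambda)$. Let $T_l$ denote the Chebyshev polynomials, with $T_l(\cosh w)=\cosh lw$.

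*Lower bound.* The function $H=T_N\circ\psi$ satisfies $|H|\le1$ on $E$, $\|H\|\le e^{\gamma N}$, and $H(0)\ge\frac12e^{\gamma(1-\omega)N}$. Thus (13) is at least $c\lambda^\omega$.

*Upper bound.* We may assume that $k$ is large, since otherwise $\lambda\ge c$ and $\rho_i\le1$. Given $H\in H^2$, expand $G=H\circ\psi^{-1}=\sum_la_lT_l$ in $\mathcal E$.

Let $U$ be the Poisson integral of the boundary values of $|H|^2$. Then $|H|^2\le U$ and $U(0)=\|H\|^2$. For $|t|<\gamma$, consider the mean of $U(\psi^{-1}(\cosh(t+\mathrm i\phi)))$ over $\phi\in[0,2\pi]$. It is affine in $t$ by harmonicity, and it is even, so it is constant. At $t=0$ it is at most $\max_EU\le C\|H\|^2$, by Harnack's inequality. Parseval's identity on the line $\operatorname{Re}w=t$, with $t\uparrow\gamma$, now gives

$$|a_l|\le C\|H\|e^{-\gamma l}.$$

Let $P=\sum_{l\le N}a_lT_l$. Summing geometric tails,

$$\max_{[-1,1]}|G-P|\le C\|H\|\lambda^{1/2},\qquad |H(0)-P(\psi(0))|\le C\|H\|\lambda^{\omega/2}.\tag{14}$$

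Expand $P$ in Chebyshev polynomials of the second kind. These are orthogonal with equal norms for the weight $\sqrt{1-y^2}\le1$, and the $l$th is at most $Ce^{\gamma(1-\omega)l}$ at $\psi(0)$. Since $N\le C\log k$, Cauchy–Schwarz, Lemma 5 and (14) give

$$P(\psi(0))^2\le C\lambda^{\omega-1}\int_{-1}^1P^2\le C\lambda^{\omega-1}\big(\operatorname{avg}_jH(z_j)^2+\lambda\|H\|^2\big).$$

With the second bound in (14), this shows that (13) is at most $C\lambda^\omega$.

*The overall rate.* Theorem 1(b) gives the $\Theta$ bounds for $\delta_i$ and $R(\theta)-1$. In the coordinate $w=e^x(u-1)/2$, the number $\omega(x)$ is the harmonic measure at $0$ of the fixed segment $[e^{-b},e^b]$ in the half-plane $\operatorname{Re}w>-e^x/2$. This half-plane grows with $x$, so $\omega$ is nondecreasing. It is also continuous, and every fixed neighborhood of $-b$ contains a fraction of the preferences that is bounded below for large $k$. Hence $\frac1n\sum_ik^{-\omega(\theta_i)}=k^{-\omega(-b)+o(1)}$. ∎

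We now justify the comparison in Section 2.3. The Fisher information $\mathcal I$ of one ranking satisfies $J\preceq\mathcal I\preceq qI$ and $\mathcal I\mathbf 1=0$. It is the expected sum of the matrices $\operatorname{diag}(\pi)-\pi\pi^\top$ over the successive choices, where $\pi$ is the vector of choice probabilities [1]. With $l$ items remaining, such a matrix has trace at least $1-e^{2b}/l$. Thus $\operatorname{Tr}\mathcal I\ge k-C\log k$. The last paragraph of Section 3.1, applied to $\mathcal I$, gives the bound $1+O(\log k/k)$.

### 3.4 Proof of Theorem 4

By Theorem 1(b), it suffices to estimate $\rho_i(1/k)$. Put $N_0=\log k/\log\log k$. We use repeatedly that $C^{N_0}=k^{o(1)}$, and that $N!=k^{a+o(1)}$ when $N=aN_0+O(1)$.

Let $\varphi$ be the standard normal density and $\mathsf h_l$ the orthonormal Hermite polynomials, so that $s=\mathsf h_1$. Put $y_j=(\theta_j-\theta_i)/\sqrt2$. Since $p'(t)=\varphi(t/\sqrt2)/\sqrt2$, Gaussian integration by parts gives

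$$\langle\mathsf h_{l+1},g_{ij}\rangle=\frac{p^{(l+1)}(\theta_i-\theta_j)}{\sqrt{(l+1)!}}=p'_{ij}\frac{2^{-l/2}}{\sqrt{l+1}}\,\mathsf h_l(y_j).$$

To $h=\sum_{l\ge0}h_l\mathsf h_{l+1}$ associate $G=\sum_la_l\mathsf h_l$, where $a_l=2^{-l/2}(l+1)^{-1/2}h_l$. Then

$$\langle h,s\rangle=\int G\varphi,\qquad\langle h,g_{ij}\rangle=p'_{ij}G(y_j),\qquad\|h\|^2=\sum_l(l+1)2^la_l^2 .$$

For $0<\beta<1$, define $\|G\|_\beta^2=\sum_l\beta^{-l}a_l^2$. We have $\|G\|_{1/2}\le\|h\|$, and $\|h\|\le C_\beta\|G\|_\beta$ for each $\beta<1/2$.

By Mehler's formula, the space with norm $\|\cdot\|_\beta$ has reproducing kernel $\sum_l\beta^l\mathsf h_l(y)\mathsf h_l(y')=\sum_lG_l(y)G_l(y')$, where

$$G_l(y)=(1-\beta^2)^{-1/4}\exp\Big(-\frac{\beta^2y^2}{2(1-\beta^2)}\Big)\Big(\frac\beta{1-\beta^2}\Big)^{l/2}\frac{y^l}{\sqrt{l!}} .$$

No nonzero square-summable combination of the $G_l$ vanishes identically, so they form an orthonormal basis of this space. The integrals $\gamma_l=\int G_l\varphi$ vanish for odd $l$. For even $l$,

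$$\gamma_l^2=\sqrt{1-\beta^2}\;\beta^l\,2^{-l}\binom l{l/2}.\tag{15}$$

Fix $\eta\in(0,1)$.

*Lower bound.* Take $\beta<1/2$ and $G=G_N$, with $N=(1+\eta)N_0+O(1)$ even. For large $k$, we have $G(y_j)^2\le C_\beta^N/N!\le1/k$ for all $j$. By (10) and (15), $\rho_i(1/k)\ge c_\beta\beta^N/(N+1)$. Let $k\to\infty$, and then let $\beta\uparrow1/2$ and $\eta\downarrow0$.

*Upper bound.* Take $\beta=1/2$, and normalize the denominator in (10) to be $1$. Then $G=\sum_lu_lG_l$ with $\sum_lu_l^2\le1$ and $\operatorname{avg}_jG(y_j)^2\le C/k$.

On $|y|\le\sqrt2b$, the terms with $l>2N_0$ sum to at most $k^{-1+o(1)}$ in absolute value. Remove these terms and divide by the Gaussian factor. The resulting polynomial

$$P(y)=\sum_{l\le2N_0}u_l(2/3)^{l/2}\frac{y^l}{\sqrt{l!}}$$

satisfies $\operatorname{avg}_jP(y_j)^2\le C/k$.

Apply Lemma 5, with $\chi(y)=y/b$, to $\tilde P(t)=P((bt-\theta_i)/\sqrt2)$. Together with the Legendre bound in its proof, this gives $\max_{[-1,1]}|\tilde P|\le k^{-1/2+o(1)}$. The Bernstein–Walsh inequality gives $|\tilde P(t)|\le(2|t|+1)^{\deg\tilde P}\max_{[-1,1]}|\tilde P|$ for complex $t$. Thus $|P|\le k^{-1/2+o(1)}$ on the unit circle, and the same bound holds for the coefficients of $P$.

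For $l\le N=\lfloor(1-\eta)N_0\rfloor$, it follows that $|u_l|\le\sqrt{N!}\,k^{-1/2+o(1)}=k^{-\eta/2+o(1)}$. Using (15) and Cauchy–Schwarz for the other terms,

$$|\langle h,s\rangle|=\Big|\sum_lu_l\gamma_l\Big|\le k^{-\eta/2+o(1)}+C2^{-N/2}.$$

The first term is eventually smaller than the second. Hence $\rho_i(1/k)\le C2^{-(1-\eta)N_0}$ for large $k$, and we let $\eta\downarrow0$. ∎

### 3.5 Proof of Theorem 5

All quantities depend only on differences of preferences, so we may replace $\theta$ by $\theta^\circ\in\Theta_{2b}$. A superscript $u$ refers to user $u$. Define

$$\Delta=\frac{W-\mathbb EW}{d(k-1)},\qquad\eta=(\Delta-\Delta^\top)\mathbf 1 .$$

Let $\Gamma(\tilde\theta)$ denote the vector on the left of (3). That equation then reads $\Gamma(\tilde\theta)=\Gamma(\theta)+\eta$. Let $\mathcal L(\vartheta)$ be the Jacobian of $\Gamma$, and put $\zeta=\tilde\theta-\theta$ and $\zeta^0=\mathcal L(\theta)^\dagger\eta$.

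We control the pilot, linearize the correction, and then compare the linear term with the oracle.

**Lemma 6.** *The matrices $\mathbb E\Delta^\top\Delta$, $\mathbb E\Delta\Delta^\top$, $\operatorname{Cov}(\eta)$ and $\operatorname{Cov}(\zeta^0)$ are all at most $(C/d)I$. There is an event $\mathcal G$ of probability at least $1-(mk)^{-2}$ on which $\tilde\theta$ exists and*

$$\|\Delta\|\le C\tau,\qquad\|\zeta\|_\infty\le C\tau,\qquad\|\zeta\|_2\le C\|\eta\|_2,\qquad\|\zeta-\zeta^0\|_2\le C\tau\|\eta\|_2 .$$

*Proof.* The matrix $V$ is supported on $S\times S$, and its row and column sums are at most $k-1$. Hence $V^\top V$ and $VV^\top$ are at most $(k-1)^2\operatorname{diag}(\xi)$. This gives the first two bounds. The third follows from Lemma 1 applied to $x^\top(V-V^\top)\mathbf 1$.

The independent summands of $\Delta$ have norm at most $2/d$. The matrix Bernstein inequality [15, Theorem 1.6] gives $\mathbb P(\|\Delta\|\ge t)\le2ne^{-cdt^2}$ for $t\le1$. The scalar Bernstein inequality and a union bound give the same estimate for $\|\eta\|_\infty$. Let $\mathcal G$ be the event that both quantities are at most $C\tau$.

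On $\Theta_{2b+1}$, the matrix $\mathcal L(\vartheta)$ is a graph Laplacian with all edge weights in $[c/n,C/n]$. For $x\perp\mathbf 1$, it follows that $\|\mathcal Lx\|_2\ge c\|x\|_2$, which gives the bound on $\operatorname{Cov}(\zeta^0)$. At a largest coordinate of $x$,

$$(\mathcal Lx)_i\ge\frac cn\sum_j(x_i-x_j)=cx_i .$$

Applying this to $-x$ as well yields $\|\mathcal Lx\|_\infty\ge c\|x\|_\infty$.

On $\mathcal G$, solve $\dot\vartheta=\mathcal L(\vartheta)^\dagger\eta$ with $\vartheta(0)=\theta$. Its speed is at most $C\tau<1$ in $\ell_\infty$ and at most $C\|\eta\|_2$ in $\ell_2$. It therefore stays in $\Theta_{2b+1}$ until time $1$. Since $\eta\perp\mathbf 1$, the point $\vartheta(1)$ solves (3).

Finally, Taylor's theorem gives $|(\mathcal L(\theta)\zeta-\eta)_i|\le C\operatorname{avg}_j(\zeta_i-\zeta_j)^2$. Hence $\|\zeta-\zeta^0\|_2\le C\|\zeta\|_\infty\|\zeta\|_2$. ∎

Let $c_{ij}$ be the minimizers (9) at the true $\theta$. Define

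$$T_i=\zeta_i^0+\frac1{I_F}\Big[\frac1{d(k-1)}\sum_{u=1}^m\sum_{j\ne i}c_{ij}Y^u_{ij}-\operatorname{avg}_jc_{ij}p'_{ij}(\zeta^0_i-\zeta^0_j)\Big].\tag{16}$$

Call a random vector $x$ *negligible* if $\mathbb E[\|x\|_2^2\,\mathbb I_{\mathcal G}]^{1/2}\le C\tau\lambda^{-2}\sqrt{n/d}$.

**Lemma 7.** *The vector $\check\theta-\theta-T$ is negligible.*

*Proof.* Since $\mathbb EW_{ij}=d(k-1)p_{ij}/(n-1)$, equation (4) gives

$$I_F(\check\theta_i-\tilde\theta_i)=\operatorname{avg}_j\tilde c_{ij}(p_{ij}-\tilde p_{ij})+\sum_{j\ne i}\tilde c_{ij}(\tilde p_{ji}\Delta_{ij}-\tilde p_{ij}\Delta_{ji}).\tag{17}$$

Let $w_i=(\mathcal C_i+\lambda)^{-1}s$, and let $\tilde w_i$ be the same vector computed at $\tilde\theta$. Both have norm at most $C/\lambda$. On $\mathcal G$, the resolvent identity gives $\|\tilde w_i-w_i\|\le C\tau\lambda^{-2}$. By (9), the coefficients are at most $C/\lambda$ in absolute value, and $|\tilde c_{ij}-c_{ij}|\le C\tau\lambda^{-2}$.

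The first term of (17) is therefore

$$-\operatorname{avg}_jc_{ij}p'_{ij}(\zeta_i-\zeta_j)+O\big(\tau\lambda^{-2}\operatorname{avg}_j|\zeta_i-\zeta_j|\big).$$

The error is negligible by Lemma 6. Replacing $\zeta$ by $\zeta^0$, here and in $\tilde\theta-\theta$, also has a negligible effect, because the linear maps involved have norm at most $C/\lambda$.

In the second term, the coefficients depend on $\Delta$. We handle this by separating the row and column variables. Put

$$\Psi_i(y)=\langle g_{\theta_i-y},w_i\rangle\,p(y-\theta_i),$$

and define $\tilde\Psi_i$ from $\tilde\theta_i$ and $\tilde w_i$ in the same way. Then $c_{ij}p_{ji}=\Psi_i(\theta_j)$ and $\tilde c_{ij}\tilde p_{ji}=\tilde\Psi_i(\tilde\theta_j)$. On $\mathcal G$, the $C^3$ norms of $\tilde\Psi_i$ and $\tilde\Psi_i-\Psi_i$ are at most $C/\lambda$ and $C\tau\lambda^{-2}$, respectively.

Multiply these functions by a fixed smooth cutoff that equals $1$ on $[-2b-1,2b+1]$ and is supported in $(-2b-2,2b+2)$. Expand them in the Fourier basis $\phi_l(y)=e^{\mathrm i\pi ly/(2b+2)}$, $l\in\mathbb Z$. Uniformly in $i$, the coefficients satisfy

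$$|\tilde\alpha_{il}|\le\frac{C\lambda^{-1}}{(1+|l|)^3},\qquad|\tilde\alpha_{il}-\alpha_{il}|\le\frac{C\tau\lambda^{-2}}{(1+|l|)^3}.$$

Applying $\phi_l$ to vectors coordinatewise, we have

$$\sum_j\Delta_{ij}\big[\tilde\Psi_i(\tilde\theta_j)-\Psi_i(\theta_j)\big]=\sum_l\Big[(\tilde\alpha_{il}-\alpha_{il})\big(\Delta\phi_l(\theta)\big)_i+\tilde\alpha_{il}\big(\Delta(\phi_l(\tilde\theta)-\phi_l(\theta))\big)_i\Big].$$

The Euclidean norm of this vector is at most

$$C\sum_l(1+|l|)^{-3}\Big[\tau\lambda^{-2}\|\Delta\phi_l(\theta)\|_2+\lambda^{-1}|l|\,\|\Delta\|\,\|\zeta\|_2\Big].$$

The vector $\phi_l(\theta)$ is deterministic, so $\mathbb E\|\Delta\phi_l(\theta)\|_2^2\le Cn/d$. By Lemma 6, the vector above is negligible. The terms containing $\Delta_{ji}$ are treated in the same way, with $\Delta^\top$ and the factor $p(\theta_i-y)$.

We may thus remove the tildes from the second term of (17). It remains to note that $p_{ji}\Delta_{ij}-p_{ij}\Delta_{ji}=\sum_uY_{ij}^u/(d(k-1))$. ∎

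**Lemma 8.** *For each $i$, $\mathbb ET_i^2\le(1+C\rho_i(\lambda))/(dI_F)$.*

*Proof.* Write $\rho_i=\rho_i(\lambda)$. Let $\sigma_i=\sum_us_i^u$ and $O_i=\sigma_i/(dI_F)$, so that $\mathbb EO_i^2=1/(dI_F)$.

By (7), $\mathbb E[\eta\sigma_i]=\mathcal L(\theta)e_i$, and hence $\mathbb E[\zeta^0\sigma_i]=e_i-\mathbf 1/n$. Again by (7), each of the two terms in the bracket of (16) has covariance $\operatorname{avg}_jc_{ij}p'_{ij}$ with $\sigma_i$, so they cancel. Therefore $\mathbb E[T_iO_i]=(1-1/n)/(dI_F)$, and

$$\mathbb ET_i^2\le\frac1{dI_F}+\mathbb E(T_i-O_i)^2 .$$

By (9),

$$I_F(T_i-O_i)=\rho_i\zeta_i^0+\operatorname{avg}_jc_{ij}p'_{ij}\zeta^0_j-\frac1d\sum_u\Big(s_i^u-\frac1{k-1}\sum_{j\ne i}c_{ij}Y_{ij}^u\Big).$$

By Lemma 6, the first term has second moment at most $C\rho_i^2/d\le C\rho_i/d$. The second has second moment at most

$$\frac{C\operatorname{avg}_jc_{ij}^2}{d(n-1)}\le\frac{C\rho_i}{d\lambda(n-1)}=O(\rho_i/d),$$

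because $\lambda\ge1/n$. By (11) and $\lambda\ge1/k$, the third has second moment at most $mq\rho_i/d^2=\rho_i/d$. ∎

*Proof of Theorem 5.* Projection onto the convex set $\Theta_{2b}$ does not increase the distance to $\theta$. Since $\tau\lambda^{-2}\le\lambda$, Lemmas 7 and 8 give

$$\mathbb E\big[\|\widehat\theta_{\sf SB}-\theta\|_2^2\,\mathbb I_{\mathcal G}\big]\le\frac n{dI_F}\big(1+C\bar\rho(\lambda)+C\lambda\big).$$

The complement of $\mathcal G$ contributes at most $Cn(mk)^{-2}\le C\lambda n/d$. Finally, $\lambda\le C\bar\rho(\lambda)$ and $n/d=n^2/(mk)$. ∎

### 3.6 Proof of Corollary 1

The hypotheses imply $\tau\to0$ and $\lambda\to0$, so the first bound follows from Theorem 5 and Lemma 3. Under the prior, the empirical distribution of the preferences converges almost surely to a law with infinite support. Since $\bar\rho\le I_F$, bounded convergence gives the upper bound on the Bayes risk.

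For the lower bound, reveal the assignments and the utilities. The posterior of $\theta$ is then a product measure, so the Bayes risk for $\theta^\circ$ equals $(1-1/n)\sum_i\mathbb E\operatorname{Var}(\theta_i\mid\text{data})$.

Let $I_0$ be the Fisher information of the prior, and let $d_i$ be the number of users assigned item $i$. As in the oracle argument of [1], the van Trees inequality [16] bounds the $i$th summand below by $\mathbb E[(d_iI_F+I_0)^{-1}]$. By Jensen's inequality, this is at least $(dI_F+I_0)^{-1}$. Since $n$ and $d$ tend to infinity, the claim follows. ∎

### 3.7 Proof of Proposition 1

Fix $i$. Put $a_{jl}=\partial_{jl}\Phi_i-\partial_{lj}\Phi_i$ and $c_j=(k-1)a_{ij}\ge0$. By the delta method, $\Xi_{ii}$ is the variance of $\sum_{j\ne l}(\partial_{jl}\Phi_i)V_{jl}$. This variable is $T=\sum_{j<l}a_{jl}Y_{jl}$ plus a function of $S$, and the two parts are uncorrelated. Hence $\Xi_{ii}\ge\mathbb ET^2$.

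Differentiating $\Phi_i(\mathbb E_\vartheta V)=\vartheta_i^\circ$ in $\vartheta_i$ gives $q\operatorname{avg}_jc_jp'_{ij}=1-1/n$. All the points $z_j$ are at least $\alpha=(1+e^{2b})^{-1}$, so Lemma 4 gives $\langle g_{ij},g_{il}\rangle\ge(1+\alpha^2)p'_{ij}p'_{il}$. Because the $c_j$ are nonnegative, (12) with $t=0$ yields

$$\Xi_{ii}\ge q\|\operatorname{avg}_jc_jg_{ij}\|^2\ge\frac{(1+\alpha^2)(1-1/n)^2}{q}.$$

Summing over $i$ proves the bound.

The maximizer of the pairwise log likelihood with weights $w_{ij}=w_{ji}>0$ solves

$$\sum_{j\ne i}w_{ij}\big[p(\vartheta_j-\vartheta_i)W_{ij}-p(\vartheta_i-\vartheta_j)W_{ji}\big]=0,\qquad i\in[n].$$

By the implicit function theorem, it is smooth, and $(\partial_{ij}-\partial_{ji})\Phi=w_{ij}L^\dagger(e_i-e_j)$. Here $L$ is the Laplacian with edge weights $qrw_{jl}p'_{jl}$. The vector $L^\dagger(e_i-e_j)$ sums to zero and, by the maximum principle, is largest at $i$. Its $i$th coordinate is therefore nonnegative. ∎

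## References

[1] B. Hajek, S. Oh and J. Xu, "Minimax-optimal inference from partial rankings," arXiv:1406.5638, 2014.

[2] H. Azari Soufiani, W. Chen, D. C. Parkes and L. Xia, "Generalized method-of-moments for rank aggregation," *NIPS*, 2013.

[3] A. Khetan and S. Oh, "Data-driven rank breaking for efficient rank aggregation," arXiv:1601.05495, 2016.

[4] Z. Zhao and L. Xia, "Composite marginal likelihood methods for random utility models," arXiv:1806.01426, 2018.

[5] R. Han and Y. Xu, "A unified analysis of likelihood-based estimators in the Plackett–Luce model," arXiv:2306.02821, 2023.

[6] A. Goswami, "Beyond group size: The spectral geometry of Plackett–Luce supervision," arXiv:2611.38105, 2026.

[7] P. J. Bickel and Y. Ritov, "Local asymptotic normality of ranks and covariates in transformation models," in *Festschrift for Lucien Le Cam*, Springer, 1997.

[8] K. Vermeulen, J. De Neve, G. Amorim, O. Thas and S. Vansteelandt, "Semiparametric estimation of probabilistic index models: Efficiency and bias," *Statistica Sinica*, vol. 33, pp. 1003–1024, 2023.

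[9] J. Hájek and Z. Šidák, *Theory of Rank Tests*. Academic Press, 1967.

[10] L. P. Hansen, "Large sample properties of generalized method of moments estimators," *Econometrica*, vol. 50, pp. 1029–1054, 1982.

[11] L. Demanet and A. Townsend, "Stable extrapolation of analytic functions," arXiv:1605.09601, 2016.

[12] Y. Grabovsky and N. Hovsepyan, "Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces," arXiv:1907.13325, 2019.

[13] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[14] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, pp. 389–434, 2012.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.
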